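# HOW MUCH CAN A REPLAY BUFFER REMEMBER UNDER REAL CONCEPT DRIFT? EXACT EXPONENTS FOR GAUSSIAN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniformly sampled replay buffer limits accuracy however many tasks are observed. We ask how much the best selection rule can gain. We study Gaussian linear regression in fixed dimension $p$, with $T$ tasks of $n$ samples each and coefficients that drift arbitrarily in a fixed ball. Between tasks, the learner keeps only $M$ unmodified samples and $B$ bits. For every fixed $M$, we determine the minimax excess pooled loss up to polylogarithmic factors in $N=nT$, uniformly in $n$, $T$ and $B$. When $n$ is polylogarithmic in $N$, the rate is
$$N^{-1}\left(1+2^{-B/p}N^{(p/(p+1))^M}\right).$$
For such tasks and $B=0$, each additional sample shrinks the gap to the oracle exponent by exactly the factor $p/(p+1)$. The lower bound covers all selection rules and estimators, and rests on a drift sequence that hides information at every time scale. For $n\le T$, we also show that plain least squares on $2M+p+1$ selected samples achieves excess loss $N^{-1+(p/(p+1))^M}$ up to logarithms, outside an event of vanishing probability.

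## 1 INTRODUCTION

Memory-based methods for continual learning (CL) keep a few past examples and train on them together with the current task. Small buffers work well in practice (Chaudhry et al., 2019), and many rules for filling them have been proposed (Aljundi et al., 2019). Less is known about what the best possible rule achieves.

Our starting point is *Online Continual Learning under Real Concept Drift: A Statistical Perspective* (Anonymous), which we call the source paper. Its estimator is the $\theta$ component of a solution to
$$\min_{\omega_{\rm past},\omega_t,\theta}\ a_1\{L_{\rm past}(\omega_{\rm past})+\lambda_{\rm past}\|\omega_{\rm past}-\theta\|\}+a_2\{L_t(\omega_t)+\lambda_t\|\omega_t-\theta\|\}, \tag{1}$$
where $L_{\rm past}$ and $L_t$ are the empirical losses on the buffer and on the current task. The past enters (1) only through the buffer. Under reservoir sampling, the statistical term in Theorem 1 of that paper has order $\sqrt{p/(n+M)}$. It reaches the oracle order $\sqrt{p/(nT)}$ only when a constant fraction of the stream is stored. The source paper leaves other selection rules to future work. We determine how far any change of selection rule and estimator can go.

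**Problem formulation** We use the linear model of Example 5.1 in the source paper. Task $t\in[T]$ consists of $n$ samples
$$x\sim\mathcal N(0,I_p),\qquad y=x^\top\omega_t^*+\sigma e,\qquad e\sim\mathcal N(0,1), \tag{2}$$
with all covariates and errors independent and $n,T\ge2$. The covariate law is fixed while $\omega_t^*$ varies, so the drift is real concept drift. The objective is the population squared loss averaged over tasks. Its minimizer is $\bar\omega=T^{-1}\sum_t\omega_t^*$, and the excess loss of $\theta$ is $\|\theta-\bar\omega\|^2$.

An *$(M,B)$-learner* has a state consisting of $B$ bits and $M$ ordered slots, initially empty. A slot holds at most one sample, together with its position in the stream. On receiving a task, the learner may rewrite the bits. It may fill each slot with a stored sample, a sample of that task, or nothing. Its choices and final output are arbitrary measurable, randomized functions of the state, the whole current task, $t$ and $T$. Estimator (1), with any selection rule of this kind, is an $(M,0)$-learner.

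Our contributions, for fixed dimension and bounded coefficients, are as follows.

- We prove a lower bound on the excess loss of every $(M,B)$-learner. It holds even when all tasks lie within a small fixed distance of a known center.
- We construct a learner that matches it, for each fixed $M$, up to polylogarithmic factors. This gives the exact exponent for both short and long tasks.
- We show that, for $n\le T$, estimator (1) with $\lambda_t=0$ comes within logarithmic factors of the oracle using $O(\log\log N)$ selected samples.

**Notations** We write $[T]=\{1,\dots,T\}$ and $\|\cdot\|$ for the Euclidean norm. Throughout,
$$N=nT,\qquad L=\log_2(2N)\ge3,\qquad \kappa=\{p/(p+1)\}^M.$$
Positive constants $c,C,C_1,\dots$ depend only on $p$, $\sigma$ and the radius $R$ below. The values of $c$ and $C$ may change between occurrences.

## 2 RELATED WORK

We discuss three lines of work: learning from retained samples, estimation with finite memory, and learning related tasks.

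**Learning from retained samples** The closest work is Immorlica et al. (2024). The model in which the only state is an ordered subset of the data is theirs, as is the idea of encoding an estimate in the choice of that subset. They study stationary streams in which every sample must be deleted within $m$ rounds. For squared error $\epsilon$ in dimension $d$, they show that $m=O(d\log(d/\epsilon))$ suffices for mean estimation and $m=O(d^2\log d\log(d/\epsilon))$ for regression. Their nearly matching lower bound for mean estimation counts the possible final subsets.

A replay buffer has no deletion deadline, so there are about $N^M$ final subsets. Counting them cannot exclude the oracle rate once $M\ge p/2$. Our lower bound instead measures the cost of *updating* the buffer. Hanneke et al. (2025) study selection for empirical risk minimizers when the whole dataset is available, so that this cost is absent.

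**Estimation with finite memory** Berg et al. (2024) survey inference with finitely many states, and Chen et al. (2022) prove memory lower bounds for CL measured in bits. Wu et al. (2026) determine the rate for a stationary Gaussian mean with $K$ states. In fixed dimension $d$, its memory term is $K^{-2/d}$. Such bounds do not apply to buffers of real-valued samples. Showing that a state must hold information about many time scales is an idea from the coin problem (Braverman et al., 2020). We combine it with a charge on each stored sample that depends on its age.

**Learning related tasks** Duan and Wang (2023) introduced the notion of relatedness and the penalty behind (1). Tian et al. (2026) give minimax bounds with heterogeneous and contaminated tasks. Both assume access to all tasks.

## 3 METHODOLOGY

### 3.1 A COUNTER STORED IN RAW SAMPLES

**Assumption 1** (Bounded drift)**.** *The data follow (2) with $\|\omega_t^*\|\le R$ for all $t$. The values $p\ge1$, $\sigma>0$ and $R>0$ are fixed and known.*

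In the terminology of the source paper, such tasks are $(0,R)$-related with center zero.

Our learner maintains a randomized running sum. Let $\xi_t$ be the average of $xy$ over the first $\lceil n/2\rceil$ samples of task $t$, replaced by zero if some coordinate exceeds $C_1L$ in absolute value. The vector $xy$ is sub-exponential with mean $\omega_t^*$. Hence, for large $C_1$, replacement has probability at most $N^{-4}$, and
$$\|\mathbb E\xi_t-\omega_t^*\|\le C/N,\qquad \mathbb E\|\xi_t-\omega_t^*\|^2\le C/n. \tag{3}$$

Each remaining sample with $x\in[-1,1]^p$ is *offered* to a uniformly random slot. Its *tag* $u\in[0,1]^p$ is obtained by applying to each coordinate the distribution function of $\mathcal N(0,1)$ conditioned on $[-1,1]$. Tags are uniform whatever the drift. An empty slot has tag zero.

Let $\varpi(q)$ be the probability that, in one task, a given slot is offered a tag in a given set of volume $q$. It depends on the set only through $q$. For $1\le M\le2pL$,
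$$1-\varpi(q)=\left(1-\frac{q\,\mathbb P(x\in[-1,1]^p)}{M}\right)^{\lfloor n/2\rfloor}\le e^{-cnq/L}. \tag{4}$$

The running sum $S$ lies on a grid $g\mathbb Z^p$. A *fine register* holds $S/g$ modulo an integer $Q$. Each attempt to overwrite it succeeds with a known probability $\pi$, independently of the past, of $\xi_t$ and of the value being written. A failed attempt leaves it unchanged. The proof of Theorem 1 builds this register from the available bits and slots.

A further $m$ slots serve as *dials*. Put $G=C_2L^2$ for a large constant $C_2$, and define
$$W_0=Qg,\qquad Q_k=\lceil(nW_{k-1}/G)^{1/p}\rceil,\qquad W_k=Q_kW_{k-1}.$$
If dial $k$ has tag $u_k$, then $W_ku_k$ approximates $S$ modulo $W_k$. All modular operations are coordinatewise.

---
**Algorithm 1** Buffer Counter

Initialize the register to zero. For $t=1,\dots,T$:

1. **Decode.** Read $S$ modulo $W_0$ from the register. For $k=1,\dots,m$, lift the residue modulo $W_{k-1}$ to the residue modulo $W_k$ nearest to $W_ku_k$. Take the representative $S\in[-W_m/2,W_m/2)^p$.
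2. **Round.** Obtain $D_t$ by rounding each coordinate of $\xi_t/\pi$ randomly and without bias to an adjacent point of $g\mathbb Z$.
3. **Add.** Try to write $(S+D_t)/g$ modulo $Q$ to the register. On success, set $S\leftarrow S+D_t$.
4. **Refresh.** For each $k$, store in dial $k$ a sample offered to it for which $W_ku$ is within $W_{k-1}/4$ of $S$ modulo $W_k$ in every coordinate, if one exists.

**Output:** decode $S$ and project $S/T$ onto the ball of radius $R$.

---

**Remark 1.** *A coarser dial stays valid for longer. It can therefore wait for a rarer tag and record more digits. The ingredients are probabilistic counting (Morris, 1978) and modular position codes (Fiete et al., 2008).*

### 3.2 READING THE COUNTER BY LEAST SQUARES

When $a_1>0$ and $\lambda_t=0<\lambda_{\rm past}$, estimator (1) is the least squares fit on the buffer, provided that fit is unique. We can make this fit nearly agree with the counter.

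Let $n_0=\lceil\sqrt N\rceil$ and $T_1=T-1-\lceil(M+p+1)n_0/n\rceil$. Run the counter with $M$ slots on the first $T_1$ tasks, then freeze these slots. They determine its output $\tilde\theta$. At any later time, the buffer therefore determines
$$\gamma=\sum_{(x,y)\text{ stored}}x(y-x^\top\tilde\theta).$$
Next run $M+p+1$ stages of $n_0$ samples each. Every stage has its own new slot.

- In the $j$th of the first $p$ stages, store the first sample whose covariate is within $1/(2\sqrt p)$ of the $j$th basis vector.
- Number the other stages $j=0,\dots,M$. Put $\zeta=C_3L/n_0$, $\varrho_0=1$ and $\varrho_j=\zeta^{1-(1-1/p)^j}$ for $j\ge1$. If $\|\gamma\|>\varrho_j$ at stage $j$, store the first sample whose addition gives $\|\gamma\|\le\varrho_j$.

## 4 THEORETICAL GUARANTEE

Define the minimax excess loss
$$\mathcal E=\inf_{(M,B)\text{-learners}}\ \sup_{\max_t\|\omega_t^*\|\le R}\mathbb E\|\hat\theta-\bar\omega\|^2.$$
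It is governed by the increasing bijection
$$F(w)=w\,(n\max\{1,w\})^{1/p},\qquad w>0.$$
Set $w_0=T$, $w_{k+1}=F^{-1}(w_k)$ and $h=2^{-B/p}w_M$.

**Theorem 1** (Minimax rate)**.** *Under Assumption 1, for all integers $n,T\ge2$ and $M,B\ge0$,*
$$\frac cN+L^{-C(M+1)}\,\frac{\min\{h,h^2\}}T\ \le\ \mathcal E\ \le\ L^C\left(\frac1N+\frac{\min\{h,h^2\}}T\right).$$
*The learner in the upper bound needs only an upper bound on $\sigma$ and does not read stored positions.*

We have $nF(w)\ge(nw)^{1+1/p}$, with equality for $w\ge1$. Consequently,
$$nw_M\le N^\kappa,\ \text{ with equality if }N^\kappa\ge n,\qquad\text{and}\qquad \mathcal E\le L^CN^{\kappa-1}. \tag{5}$$
The theorem separates the roles of three resources.

- *Buffer size.* Up to logarithms, one more slot extends the range of a counter from $w$ to $F(w)$. The lower bound shows that no other use of the slots gives a better exponent.
- *Auxiliary memory.* Every $p$ bits halve the resolution $h$. This covers warm starts stored at finite precision.
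- *Task size.* Long tasks offer many samples to choose from between changes of concept. They allow a bounded buffer to reach the oracle exponent (Example 5.2).

**Theorem 2** (The estimator of the source paper)**.** *Suppose Assumption 1 holds, $2\le n\le T$, $M\le L^{1/4}$ and $N\ge C$. The rule of Section 3.2 uses $2M+p+1$ slots and no bits. Let $\hat\theta$ solve (1) at task $T$ with this buffer, squared loss, $a_1>0$ and $\lambda_t=0<\lambda_{\rm past}$. There is an event $\mathcal A$ of probability at least $1-2/N$ such that*
$$\mathbb E\left[\|\hat\theta-\bar\omega\|^2\mathbf 1_{\mathcal A}\right]\le L^CN^{\kappa-1}.$$

The choice $M=\lceil\ln L/\ln(1+1/p)\rceil$ gives $N^\kappa\le2$. If the tasks lie within $\delta$ of some center, then
$$\frac1T\sum_t\|\hat\theta-\omega_t^*\|\le\|\hat\theta-\bar\omega\|+\delta.$$
So in this model, the statistical term $\sqrt{p/(n+M)}$ of the source paper improves to $L^C/\sqrt N$, with probability tending to one, using $O(\log\log N)$ stored samples.

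## 5 EXAMPLES

We evaluate the bounds in three regimes as $N\to\infty$.

**Example 5.1** (**Short tasks**). Let $n\le L^a$ for a fixed $a$. By (5), the quantities $1+n\min\{h,h^2\}$ and $1+2^{-B/p}N^\kappa$ agree up to a power of $L$. For fixed $M$, Theorem 1 therefore gives
$$\mathcal E=N^{-1}(1+2^{-B/p}N^\kappa)\quad\text{up to powers of }L.$$
For $p=1$ and $B=0$, buffers of one, two and three samples have rates $N^{-1/2}$, $N^{-3/4}$ and $N^{-7/8}$.

For $B=0$ and any sufficiently large fixed $C'$, the smallest buffer with $\mathcal E\le L^{C'}/N$ has size
$$(1+o(1))\frac{\ln\ln N}{\ln(1+1/p)}.$$
Sufficiency follows from (5). For necessity, fix $\epsilon>0$ and let $M\le(1-\epsilon)\ln L/\ln(1+1/p)$. Then $N^\kappa\ge2^{L^\epsilon/2}$, whereas $L^{C(M+1)}=\exp\{O((\ln L)^2)\}$. Thus $N\mathcal E$ exceeds every fixed power of $L$.

**Example 5.2** (**Long tasks**). Let $B=0$, let $M$ be fixed, and let $\log n/\log N\to\beta\in(0,1)$. For simplicity, take $p$ even. By Theorem 1, $\mathcal E=N^{-1+o(1)}$ exactly when $w_M\le n^{-1/2}N^{o(1)}$. Starting from $w=n^{-1/2}$, the first $p/2$ applications of $F$ lead to $w=1$. Each further application multiplies $\log(nw)$ by $1+1/p$. The oracle exponent is therefore attainable if and only if
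$$M\ge\frac p2+\frac{\ln(1/\beta)}{\ln(1+1/p)}.$$

**Example 5.3** (**No drift**). The factor $p/(p+1)$ is caused by drift. Suppose all tasks are equal and $T\ge4p$. Then $p+m$ slots and no bits achieve excess loss $L^CN^{-1+2^{-m}}$, because the coordinates can be learned one after another.

To see this, form $2p$ blocks of $\lfloor T/(2p)\rfloor$ tasks. The pairs $(x_j,y)$ follow a one-dimensional model (2) with noise variance at most $\sigma^2+R^2$. In block $2j-1$, apply the one-dimensional learner to these pairs using $m$ slots. In block $2j$, store permanently the first sample whose $x_j$ is within $N^{-1/2}$ of the resulting estimate. This fails with probability at most $e^{-c\sqrt N}$. Output the stored coordinates, with zero for any missing one, and apply (5).

For short tasks with $p=10$ and $M=15$, this gives an exponent of at least $31/32$. Under drift, the optimal exponent is $1-(10/11)^{15}\approx0.76$.

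## REFERENCES

R. Aljundi, M. Lin, B. Goujaud and Y. Bengio. Gradient based sample selection for online continual learning. NeurIPS, 2019.

Anonymous. Online continual learning under real concept drift: a statistical perspective. Manuscript.

T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.

M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

A. Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.

X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. FOCS, 2022.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023.

I. Fiete, Y. Burak and T. Brookings. What grid cells convey about rat location. *Journal of Neuroscience*, 2008.

S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. COLT, 2025.

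N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

D. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications*, 2000.

Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

# A APPENDIX

## A.1 LIMITATION

The dimension is fixed, and the constants and logarithmic powers deteriorate with it. The constructions use the covariate law and the horizon, and are not proposed as practical algorithms. The lower bound concerns excess pooled loss, not the average parameter distance bounded in the source paper. Finally, the results measure what raw samples can remember when other memory is scarce, as in (1). With $p\log_2N$ bits, Theorem 1 already gives the oracle rate up to logarithms without a buffer.

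## A.2 TECHNICAL PROOFS

**Lemma 1** (Counter)**.** *Suppose $m\le M\le2pL$ and $W_0\ge G\max\{1/\pi,g,w_m\}$. The expected excess loss of Algorithm 1 is at most $C(1/\pi+g)/T$. If $\pi=1$, it is at most $C(1/n+\min\{g,g^2\})/T$.*

*Proof of Lemma 1.* Consider the ideal process in which step 1 always returns the true sum. Its increments are $I_t=A_tD_t$, where $A_t$ indicates a successful write. They are independent, and $\mathbb EI_t=\mathbb E\xi_t$.

Rounding never reverses a sign, so each coordinate satisfies $\mathbb E|I_{t,j}|=\mathbb E|\xi_{t,j}|\le\mu$ for a constant $\mu$. Also,
$$|I_{t,j}|\le b:=(C_1L+1)W_0/G.$$
Since $W_0\ge G$, we have $W_k/G\ge F(W_{k-1}/G)$ for each $k$. Hence $W_m\ge GT$.

Put $\tau_k=\lfloor W_{k-1}/(24\mu)\rfloor$ for $1\le k\le m+1$. For large $C_2$, we have $\tau_k\ge W_{k-1}/(48\mu)$ and $\tau_{m+1}\ge T$. We exclude two kinds of events.

First, Chernoff's bound says that a sum of independent variables in $[0,b]$ with total mean at most $z/6$ reaches $z$ with probability at most $2^{-z/b}$. So over a given window of at most $\tau_k$ tasks,
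$$\mathbb P\Big(\sum_t|I_{t,j}|\ge W_{k-1}/4\Big)\le2^{-G/\{4(C_1L+1)\}}\le N^{-4}.$$

Second, the tags accepted by dial $k$ form a set of volume
$$q_k=(2Q_k)^{-p}\ge4^{-p}G/(nW_{k-1}).$$
This set is determined without reference to the tags currently offered to that dial. By (4), the probability of no refresh in $\tau_k$ given consecutive tasks is at most
$$e^{-cnq_k\tau_k/L}\le e^{-cG/L}\le N^{-4}.$$

A union bound over windows, coordinates and $k$ excludes all these events with probability $1-C/N$. Treat time zero as an exact refresh. Then after every task, dial $k$ is at distance less than $W_{k-1}/2$ from $S$ modulo $W_k$ in each coordinate, and $\|S\|_\infty<W_m/4$. The possible lifts in step 1 are $W_{k-1}$ apart, so decoding is exact. By induction on $t$, the real and ideal processes coincide.

Projection does not increase the error and bounds it by $2R$. By (3), the expected excess loss is therefore at most
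$$T^{-2}\sum_t\operatorname{tr}\operatorname{Cov}(I_t)+C/N.$$
Rounding gives $\operatorname{Var}(D_{t,j}\mid\xi_t)\le\min\{g^2,g|\xi_{t,j}|/\pi\}$. Thus $\mathbb EI_{t,j}^2\le\mathbb E\xi_{t,j}^2/\pi+g\mu$, which proves the first claim. For $\pi=1$, we get $\operatorname{Var}(I_{t,j})\le C/n+\min\{g^2,g\mu\}$, which proves the second. □

The next lemma is Wilson's (2000) layered coupling, in the form we need.

**Lemma 2** (Few values per sample)**.** *A sample from (2) can be generated as a function of its coefficient $\omega$ and a noise variable whose law does not depend on $\omega$. Moreover, the number of values the sample takes as $\omega$ ranges over $\|\omega\|\le R$ has expectation at most $\nu=2+R\sqrt p/\sigma$.*

*Proof of Lemma 2.* Take independent $x\sim\mathcal N(0,I_p)$, $U\sim{\rm Unif}[0,1]$, and $\chi$ with the chi distribution on three degrees of freedom. Let $y$ be the unique point of the lattice $2\sigma\chi(\mathbb Z+U)$ in $x^\top\omega+[-\sigma\chi,\sigma\chi)$.

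Given $x$ and $\chi$, the variable $(y-x^\top\omega)/\sigma$ is uniform on $[-\chi,\chi)$. The density of $\chi$ is $2s^2\phi(s)$, where $\phi$ is the standard normal density. So given $x$, this variable has density $\int_{|z|}^\infty s\phi(s)\,ds=\phi(z)$, as required.

As $\omega$ varies, $y$ takes at most $2+R\|x\|/(\sigma\chi)$ values. Finally, $\mathbb E\chi^{-1}=2\phi(0)<1$. □

**Lemma 3** (Errors add up)**.** *Let $(X_v,\Xi_v)$, $v=1,\dots,J$, be independent pairs, with each $X_v$ a bounded vector. Let $s_0$ be constant and let $s_v$ be a function of $(s_{v-1},X_v,\Xi_v)$. Define*
$$Y_v=\sum_{u\le v}X_u,\quad f_v(s_v)=\mathbb E[Y_v\mid s_v],\quad\Delta_v=Y_v-f_v(s_v),\quad V_v=\mathbb E\|\Delta_v\|^2.$$
*Then $\mathbb E\|\Delta_v-\Delta_u\|^2=V_v-V_u$ for $0\le u\le v$. In particular, $V_v$ is nondecreasing.*

*Proof of Lemma 3.* The difference $\Delta_v-\Delta_u$ is a function of $s_u$ and the pairs after $u$. These pairs are independent of $(Y_u,s_u)$, so $\Delta_u$ has mean zero given them and $s_u$. Hence $\Delta_u$ is orthogonal to $\Delta_v-\Delta_u$. □

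**Lemma 4** (Correcting a gradient)**.** *Let $(x,y)$ follow (2) with a coefficient of norm at most $R$. If $\|\theta\|\le R$ and $0<\varrho\le\min\{1,\|\gamma\|\}$, then*
$$\mathbb P\{\|\gamma+x(y-x^\top\theta)\|\le\varrho\}\ge c\,e^{-C\|\gamma\|}\varrho^p/\|\gamma\|^{p-1}.$$

*Proof of Lemma 4.* Put $a=\max\{1,\|\gamma\|^{1/2}\}$. By the triangle inequality, the following conditions together suffice:

1. $\|x\|\in[a,2a]$;
2. $x/\|x\|$ is within $\varrho/(2\|\gamma\|)$ of $-\gamma/\|\gamma\|$;
3. $y-x^\top\theta$ is within $\varrho/(2\|x\|)$ of $\|\gamma\|/\|x\|$.

The first two are independent, with probabilities at least $ce^{-Ca^2}$ and $c(\varrho/\|\gamma\|)^{p-1}$. Given such an $x$, the residual is Gaussian with variance $\sigma^2$ and mean at most $4Ra$ in absolute value. The third condition specifies an interval of length at least $\varrho/(2a)$ inside $[-2a,2a]$. Its probability is at least $c\varrho e^{-Ca^2}$. Multiply these bounds and use $a^2\le1+\|\gamma\|$. □

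*Proof of Theorem 1, lower bound.* Consider the two stationary sequences with coefficients $\pm\min\{R,\sigma\}/(2\sqrt N)$ times a fixed unit vector. Their data laws have Kullback–Leibler divergence at most $1/2$, so Le Cam's two-point bound gives $\mathcal E\ge c/N$.

It remains to bound $\mathcal E$ below by the second term. If $M>L$, that term is at most $2^{-L}\le1/N$, since $h\le T$. We may therefore assume $M\le L$. We bound a Bayes risk, so we may also fix the learner's random seed.

**Step 1: the drift.** Put $h'=hL^{-C_4(M+1)}$, with $C_4\ge1$ chosen in Step 4. Define
$$(\ell,r)=\begin{cases}(\lfloor h'\rfloor,\,0),&h'\ge1,\\(1,\,\lceil\log_2(1/h')\rceil),&h'<1.\end{cases}$$
Then $\ell\le T-1$, $\ell2^{-r}\le h'$ and $\ell4^{-r}\ge\min\{h',h'^2\}/4$. Let $K\ge0$ be the largest integer with $(K+1)2^K\ell\le T-1$. Then
$$K+2\le L,\qquad \ell2^{K+1}\ge T/L. \tag{6}$$

Take a complete binary tree of height $K$. Number its nodes $1,\dots,J$ in preorder, so that a node precedes its descendants and every subtree is an interval. In this order, give each node of height $i$ a segment of $2^i\ell$ consecutive tasks. A subtree of height $i$ then occupies $(i+1)2^i\ell$ tasks.

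Draw independent labels $X_v$. A leaf label is uniform on $\{0,\dots,2^{r+1}-1\}^p$. A label at height $i\ge1$ is uniform on $\{0,2^{r+i}\}^p$. On the segment of a node $v$ of height $i\ge0$, set
$$\omega_t^*=\frac{R\,X_v}{2^{r+i+1}\sqrt p}.$$
All later tasks have coefficient zero. Assumption 1 holds, and
$$\bar\omega=\frac{R\ell}{2^{r+1}\sqrt p\,T}\sum_vX_v.$$

Generate the samples by Lemma 2. Apply Lemma 3 with $\Xi_v$ the noise in segment $v$ and $s_v$ the learner's state after that segment. Put $\eta=2^{-18}p^{-2}$. We will show that
$$V_J>\eta2^K. \tag{7}$$
The output depends only on $s_J$ and on later data independent of $(s_J,Y_J)$. So (6) and (7) give the required bound
$$\mathcal E\ge\frac{R^2\ell^2V_J}{4^{r+1}pT^2}\ge\frac{c\,\ell4^{-r}}{LT}\ge L^{-C(M+1)}\frac{\min\{h,h^2\}}T.$$
Suppose from now on that (7) fails.

**Step 2: one state reveals a path of labels.** Choose a leaf $v_0$ uniformly and independently of everything else. Let $v_i$ be its ancestor of height $i$. Given the leaf, $Z_i=\sum_{j\le i}X_{v_j}$ is uniform on $\{0,\dots,2^{r+i+1}-1\}^p$. Define
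$$\hat Z_i=f_{v_0}(s_{v_0})-f_{v_i-1}(s_{v_i-1})-\sum_{\substack{v_i\le v\le v_0\\ v\text{ off the path}}}X_v,$$
where $s_{v_i-1}$ is the state just before the segment of $v_i$. Then $Z_i-\hat Z_i=\Delta_{v_0}-\Delta_{v_i-1}$.

The $2^{K-i}$ subtrees of height $i$ are disjoint intervals, and $v_i$ is uniform among their roots. Lemma 3 therefore gives
$$\mathbb E\|Z_i-\hat Z_i\|^2\le V_J/2^{K-i}\le\eta2^i.$$

Guess $X_{v_0}$ by rounding $\hat Z_0$ to the nearest integer vector. This fails with probability at most $4\eta\le1/20$.

For $i\ge1$, a coordinate of $X_{v_i}$ is nonzero exactly when that coordinate of $Z_i$ exceeds $2^{r+i}-1/2$. Guess $X_{v_i}$ by applying this threshold to $\hat Z_i$. For any $\tau>0$, at most $4\tau$ integers lie within $\tau$ of a half-integer. By Markov's inequality, the guess fails with probability at most
$$\eta2^i/\tau^2+2p\tau/2^i.$$
For $\tau=2^{2i/3}/(80p)$, this is at most $2^{-i/3}/20$.

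These probabilities sum to less than $1/4$. We can therefore fix a leaf for which the event $\mathcal G$ that all guesses are correct has probability at least $3/4$.

**Step 3: young samples record few digits.** Consider the sample positions up to the end of the segment of $v_0$. The *level* of a position is the least $i$ such that it lies in the subtree of $v_i$. At most $nL\ell2^i$ positions have level $i$.

Put $A_0=8\nu L^2$ and $A=A_0n\ell$. Let $\mathcal K$ be the event, determined by the noise, that
$$\sum_{\text{positions}}\frac{\text{number of possible values of the sample}}{A\,2^{\text{level}}}\le1.$$
By Lemma 2, the sum has expectation at most $\nu nL\ell(K+1)/A\le1/8$. Thus $\mathbb P(\mathcal K)\ge7/8$.

For a state $s$, let $\Lambda_i(s)$ be the product of $A\,2^{\text{level}}$ over its occupied slots of level at most $i$. An empty product equals one.

Fix $i$. Condition on noise in $\mathcal K$ and on all labels except $X_{v_0},\dots,X_{v_i}$. This determines $s_{v_i-1}$. Each slot of $s_{v_0}$ is empty, is a copy of a slot of $s_{v_i-1}$, or holds a sample of level at most $i$. Summing over the possibilities slot by slot gives
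$$\sum_{\text{possible values }s\text{ of }s_{v_0}}\frac1{\Lambda_i(s)}\le2^B(M+2)^M.$$
So for any $\Lambda>0$, at most $2^B(M+2)^M\Lambda$ possible states satisfy $\Lambda_i(s)\le\Lambda$.

The free labels are uniform on $2^{p(r+i+1)}$ values. Among the values for which $\mathcal G$ holds, the map from labels to $s_{v_0}$ is injective. Indeed, $s_{v_0}$ determines $\hat Z_i$, and hence $X_{v_i}$. With this label we can run the learner up to the start of the segment of $v_{i-1}$. This determines $\hat Z_{i-1}$, and we continue down the path.

Put $H=2L\,2^B(M+2)^M$. The last two paragraphs show that
$$\mathbb P\left(\mathcal G\cap\mathcal K\cap\{H\Lambda_i(s_{v_0})\le2^{p(r+i+1)}\}\right)\le\frac1{2L}.$$
There are at most $L$ values of $i$, and $\mathbb P(\mathcal G\cap\mathcal K)\ge5/8$. Hence some state $s$ satisfies
$$H\Lambda_i(s)>2^{p(r+i+1)}\qquad\text{for all }i=0,\dots,K. \tag{8}$$

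**Step 4: $M$ slots cannot satisfy (8).** Let $i_1\le\dots\le i_m$ be the levels of the $m\le M$ occupied slots of $s$, and put $i_{m+1}=K+1$. Define
$$z_0=\ell2^{-r}H^{1/p},\qquad z_k=z_{k-1}(A2^{i_k})^{1/p}\quad(1\le k\le m).$$
If $i_k\ge1$, apply (8) with $i=i_k-1$. Only the first $k-1$ slots can contribute to $\Lambda_i(s)$, so $\ell2^{i_k}<z_{k-1}$. If $i_k=0$, then $\ell2^{i_k}\le\max\{1,z_{k-1}\}$, because either $\ell=1$, or $r=0$ and $z_{k-1}\ge\ell$. Together with (6), this gives
$$z_k\le A_0F(z_{k-1})\quad(1\le k\le m),\qquad z_m>\ell2^{K+1}\ge T/L. \tag{9}$$

Since $M\le L$, we can choose the constant $C_4$ so that
$$z_0\le w_M\,L^{-C_4(M+1)}\{2L(M+2)^M\}^{1/p}\le\frac{w_M}{LA_0^M}.$$
For $a\ge1$ we have $F(w/a)\le F(w)/a$. Induction in (9) now yields $z_k\le w_{M-k}/(LA_0^{M-k})$. In particular $z_m\le T/L$, contradicting (9). This proves (7). □

*Proof of Theorem 1, upper bound.* Since $F(w)\ge2^{1/p}w$, a buffer of $\lceil pL\rceil$ slots already has $w_M\le1/n$. We may therefore assume $M\le2pL$.

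**Case 1: $w_M\ge1$ and $2^{\lfloor B/p\rfloor}\ge G$.** Use the bits as the fine register and all slots as dials. Take
$$Q=2^{\lfloor B/p\rfloor},\qquad\pi=1,\qquad g=Gw_M/Q.$$
Then $g\le w_M$, so Lemma 1 applies. Since $g\le2Gh$, it gives the claim.

**Case 2: $w_M\ge1$ and $2^{\lfloor B/p\rfloor}<G$.** Here $\min\{h,h^2\}\ge w_M/(4G^2)$. It suffices to achieve loss $L^Cw_M/T$ without bits. If $M=0$, output zero.

Otherwise, use one slot as the fine register, read as $\lfloor Qu\rfloor$. A write succeeds when the slot is offered a sample with the desired reading. Take
$$Q=\lceil G(nw_M)^{1/p}\rceil,\qquad\pi=\varpi(Q^{-p}),\qquad g=\max\{1/\pi,w_M\}.$$
By (4), $g\le L^Cw_M$. Moreover, $Qg\ge Gg$ and $Qg\ge GF(w_M)=Gw_{M-1}$. Lemma 1 with $M-1$ dials gives the claim.

**Case 3: $w_M<1$.** Let $m<M$ be the last index with $w_m\ge1$. Then $w_m<n^{1/p}$ and $w_M=w_mn^{-(M-m)/p}$. Put $Q'=\lfloor(n/G)^{1/p}\rfloor$.

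If $Q'<G$, then $n\le L^C$. The construction of Case 2 with $m$ slots has loss at most $L^Cw_m/T\le L^{C}/N$, after increasing $C$.

If $Q'\ge G$, let $k=\min\{M-m,p+1\}$. Use $k$ slots, each read as $\lfloor Q'u\rfloor$. By (4), writing a prescribed reading into one of them fails with probability at most $e^{-cG/L}\le N^{-4}$. Outside an event of probability $C/N$, these slots and the bits therefore simulate a fine register with $\pi=1$ and $Q=2^{\lfloor B/p\rfloor}Q'^k$. Use $m$ dials and $g=Gw_m/Q\le w_m$. Then
$$g\le L^C2^{-B/p}w_mn^{-k/p}\le L^C\max\{h,1/n\}.$$
Lemma 1 gives the claim, since the exceptional event contributes at most $C/N$. □

*Proof of Theorem 2.* Since $n\le\sqrt N$, we have $(T-T_1)/T\le CL/\sqrt N$. The mean of the first $T_1$ coefficients is thus within $CL/\sqrt N$ of $\bar\omega$. Applying (5) to those tasks gives
$$\mathbb E\|\tilde\theta-\bar\omega\|^2\le L^CN^{\kappa-1}. \tag{10}$$

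Each of the first $p$ stages fails with probability at most $e^{-cn_0}$. If all succeed, their covariates form a matrix within $1/2$ of $I_p$ in Frobenius norm. The Gram matrix $\Sigma=\sum_{\text{stored}}xx^\top$ then satisfies $\Sigma\succeq I_p/4$ from that point on.

The covariates stored so far are bounded by a constant. With probability at least $1-1/N$, all errors observed so far are at most $C\sqrt L$ in absolute value. In that case,
$$\|\gamma\|\le C(M+p)\sqrt L\le CL^{3/4}.$$

Each later stage uses fresh samples, so Lemma 4 applies conditionally on the past. A stage that needs no correction counts as a success. At stage $0$, each sample succeeds with probability at least $N^{-1/4}$ for large $N$. At stage $j\ge1$, if the earlier stages have succeeded, each sample succeeds with probability at least
$$c\,\varrho_j^p/\varrho_{j-1}^{p-1}=c\,\zeta.$$
For large $C_3$ and $N$, each stage therefore fails with probability at most $N^{-2}$. The event $\mathcal A$ that all stages succeed has probability at least $1-2/N$.

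On $\mathcal A$, the normal equations give $\hat\theta-\tilde\theta=\Sigma^{-1}\gamma$. Since $\zeta<1$ and $(1-1/p)^M\le\kappa$,
$$\|\hat\theta-\tilde\theta\|\le4\varrho_M\le4\zeta^{1-\kappa}\le CL\,N^{-(1-\kappa)/2}.$$
Combining this with (10) completes the proof. □
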